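# Competitive Collaborative Learning with a One-Time Price of Trust

Claude

*Autonomous unpublished manuscript*

**Abstract**

A community that pools its experience must learn both which resources are good and which peers deserve belief. We study this problem in the model of Awerbuch and Kleinberg. There, $n$ agents play an adversarial bandit problem with $m$ resources for $T$ rounds. An unknown coalition of $s$ honest agents perceives the same expected costs, and everyone else may be Byzantine. Their theorem gives average regret of order $T^{2/3}$ against a fixed resource. We strengthen it in two ways:

(1) Every member of the coalition competes, with high probability, with the best *sequence* of resources having $\rho$ constant pieces.

(2) The price of not knowing the coalition is paid once, rather than once per piece.

For every fixed $\varepsilon>0$, the regret is $\widetilde O\big(\sqrt{T(\rho(1+m/s)+(n/s)^{1+\varepsilon})}\big)$. The first term is unavoidable even when the members know one another. For $m\le s$, the dependence on the number of resources is only polylogarithmic. For $m\ge n/s$, we prove a lower bound that matches up to logarithms and the exponent $\varepsilon$. The guarantee extends to coalitions that exist during only part of the time horizon.

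## 1 Introduction

*Trust, but verify.*
— Russian proverb

Advice from strangers can spare a learner most of the work of exploration, provided that bad advice does limited harm. Awerbuch and Kleinberg [3] made this precise for adversarial bandits. Suppose that an $\alpha$ fraction of $n$ agents are honest and form $k$ coalitions of common taste, and put $\beta=1+m/n$. Their algorithm TrustFilter has expected regret

$$O\big((k\beta/\alpha)\log(n)\log(T)\,T^{-1/3}\big) \tag{1}$$

per honest agent and per round, measured against the best fixed resource.

A long-lived system faces three difficulties that (1) does not address.

**Moving targets.** When quality fluctuates, every fixed resource may be poor. Agents should keep up with a best resource that changes.

**Patient liars.** Dishonest agents can behave well for a long time and save their lies for the moment when a new resource becomes good.

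**Changing communities.** A group may be honest and share its tastes for only a limited period.

We give an algorithm that handles all three. Our main finding is that patient liars cannot make a coalition pay for learning whom to trust each time the target moves. This remains true when there are far too many resources for any one agent to try.

### 1.1 Our approach

In TrustFilter, news of a good resource travels along a short path of honest agents. If the coalition has $s$ members, each agent on the path must find an honest neighbor among roughly $n/s$ candidates. A comparator with $\rho$ pieces may need $\rho$ different paths. Arguments of this kind therefore lead to regret of order $\sqrt{T\rho(m+n)/s}$.

We replace the product $\rho\cdot n/s$ by essentially the sum $\rho+n/s$. For example, take $m=s=n^{3/4}$ and $\rho=n^{1/4}$. Up to logarithms, learning alone costs $n^{1/2}\sqrt T$, and paying for each path costs $n^{1/4}\sqrt T$. Our bound is $n^{1/8+\varepsilon}\sqrt T$, and $n^{1/8}\sqrt T$ is necessary even for a coalition that knows its members.

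We give two jobs to two different graphs. A fixed random graph is used to *audit* the costs that agents report. News travels over short-lived random links, each drawn only after some agent has reported doing unusually well. To obstruct these links, the adversary must produce about $s$ such claims at once. The audits ensure that it can do so only about $n/s$ times.

### 1.2 Comparison with existing work

The model, and the idea of delegating a decision through an absorbing Markov chain, come from [3].

#### 1.2.1 Collaborative filtering with dishonest users

The closest earlier work on moving targets is by Awerbuch and Hayes [2]. They count mistakes, assume that honest players have identical valuations at every step, and obtain nearly optimal dynamic regret when the number of options is bounded. We allow real costs that agree only in expectation, and our concern is large $m$. Awerbuch, Patt-Shamir, Peleg and Tuttle [4,5] study the search for a good object. From them we borrow the ideas of spreading a discovery by random sampling and of rationing recommendations.

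#### 1.2.2 Manipulation-resistant learning

The influence limiter of Resnick and Sami [17] bounds the total damage that each rater can do. Our auditors serve a similar purpose under bandit feedback. Christiano [7,8] gives guarantees for every set of honest users in sequential models. His bound for prediction with expert advice [7] is additive in the number of users and the logarithm of the number of experts. It requires full feedback, and he leaves bandit feedback open.

#### 1.2.3 Cooperative and nonstationary bandits

Square-root regret is known for cooperative adversarial bandits in which all agents are honest [6,16]. Byzantine agents have been studied in stochastic problems with a fixed best action [14,19]. A single learner can track $\rho$ pieces with regret $\widetilde O(\sqrt{T\rho m})$ [1].

Our bandit subroutine combines specialists [10], weight sharing [12], multiple learning rates [11] and implicit exploration [15]. We also use dyadic intervals as in [9], the Shiryaev–Roberts statistic [18], and the stability property of the exponential mechanism [13].

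## 2 Statement of the Problem and the Results

There is a set $X$ of $n$ agents and a set $Y$ of $m$ resources. In round $t\le T$, agent $x$ chooses $y_t(x)\in Y$. It observes and pays $c_t(x,y_t(x))\in[0,1]$.

Before the first round, and after each round, every agent posts one message on a public channel. As in [3], all agents commit to their messages before reading those posted at the same time. At least one agent is honest when the first messages are posted.

Let $\mathcal F_t$ be the history preceding round $t$, including messages. The adversary draws $c_t$ from a distribution that may depend on $\mathcal F_t$, independently of the honest agents' fresh random choices. Dishonest messages posted after round $t$ may depend on all the costs and resource choices of that round.

A set $S\subseteq X$ is a *coalition during an interval $J$* if its members follow the protocol throughout $J$, and

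$$\mathbf E[c_t(x,y)\mid\mathcal F_t]=\bar c_t(y)\qquad(x\in S,\ y\in Y,\ t\in J)$$

for some common functions $\bar c_t$. Both $S$ and $J$ are fixed in advance and are unknown to the agents. Nothing is assumed about other agents or other rounds.

The regret of $x$ is the random variable

$$R_x(J,\rho)=\sum_{t\in J}c_t(x,y_t(x))-\min_{(y_t)}\sum_{t\in J}c_t(x,y_t),$$

where the minimum is over sequences that change value at most $\rho-1$ times.

For comparison with (1), suppose the honest set $H$ has size $\alpha n$ and splits into $k$ coalitions during $[1,T]$. Put

$$\hat R_\rho=\frac1{\alpha nT}\sum_{x\in H}\mathbf E\,R_x([1,T],\rho).$$

Our minimum is inside the expectation, so $\hat R_1$ is at least the quantity bounded in (1).

### 2.1 Our results

The algorithm AuditFilter takes a rate $\eta\in(0,1/4]$, an integer $1\le r\le\log_2(2n)$ and a failure probability $\gamma\in(0,1]$. It knows $n,m,T$, and its running time is polynomial in these and in $\log(1/\gamma)$. Let

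$$\Lambda=\lceil C\ln(2nmT/\gamma)\rceil,$$

where $C$ is a sufficiently large absolute constant.

**Theorem 2.1.** *Let $S$ be a coalition of size $s$ during $J$. With probability at least $1-\gamma$, for every $x\in S$ and every $\rho\ge1$,* AuditFilter *satisfies*

$$R_x(J,\rho)\le(2\Lambda)^{r+O(1)}\Big(\eta|J|+\frac F\eta\Big),\qquad F=\rho\Big(1+\frac ms\Big)+\min\Big\{\rho\,\frac ns,\ \Big(\frac ns\Big)^{1+1/r}\Big\}. \tag{2}$$

*In particular, for fixed $r$, the choice $\eta=\min\{1/4,\sqrt{F/T}\}$ gives regret $\widetilde O(\sqrt{TF})$.*

The values of $s$ and $\rho$ are needed only to optimize $\eta$.

**Theorem 2.2.** *Let $m\ge2$, $1\le s\le n$ and $1\le\rho\le T$. For every protocol, there is an instance with a coalition of size $s$ during $[1,T]$ and a member $x$ such that*

$$\mathbf E\,R_x([1,T],\rho)=\Omega\Big(\min\Big\{T,\sqrt{T\big(\rho(1+m/s)+\min\{m,n/s\}\big)}\Big\}\Big).$$

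For $m\ge n/s$, the two theorems determine the minimax regret up to a factor $(n/s)^\varepsilon\operatorname{polylog}(nmT)$, for every fixed $\varepsilon>0$. The gap is only polylogarithmic if $\rho(1+m/s)\ge(n/s)^{1+\varepsilon}$.

Taking $\gamma=1/T$ and summing (2) over all members of the $k$ coalitions gives the following.

**Corollary 2.3.** *For fixed $r$,*

$$\hat R_\rho=\widetilde O\Big(\eta+\frac1{\eta T}\Big[\rho\Big(1+\frac{km}{\alpha n}\Big)+\frac k\alpha\min\{\rho,n^{1/r}\}\Big]\Big).$$

*In particular, $\hat R_1=\widetilde O((k\beta/\alpha)T^{-1/2})$ without knowledge of $k$ or $\alpha$, and $\hat R_1=\widetilde O(\sqrt{k\beta/(\alpha T)})$ when $k/\alpha$ is known.*

Our logarithmic factors are larger than those in (1), and we have not tried to optimize them.

## 3 The Algorithm AuditFilter

### 3.1 Intuition

Each agent watches a few resources, so that every resource has a watcher in the coalition. It then suffices for each member to keep up with whichever member is currently doing best.

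Divide time into short windows. When $u$ reports doing much better than $x$ within a window, $x$ links to $u$ with probability about $1/s$. If a constant fraction of the coalition falls behind, the number of members following the leader doubles. This can happen only logarithmically many times in a window.

An agent can afford only polylogarithmically many links. The scheme therefore fails when many more than $s$ agents claim a lead. We need a filter that accepts all coalition members and lets such floods through only rarely.

An auditor who is misled by a set of $a$ neighbors can assign a blame of about $1/a$ to each. Liars thus shelter one another by lying together. We remove the shelter in $r$ stages. Once large floods are known to be rare, most auditors face few claimants, and each claimant receives more blame. This makes somewhat smaller floods rare too. Each stage reduces the flood size by a factor of about $(n/s)^{1/r}$.

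**Conventions.** Put

$$\lambda=36\Lambda^2,\qquad G=\Lambda^3\big(9\lambda(r+1)\Lambda+3\lambda^2+1\big),\qquad \eta_0=\eta/G,\qquad\theta=8\Lambda/\eta_0.$$

Thus $\theta=\Lambda^{O(1)}/\eta$. An *epoch* is an interval $\{a2^i+1,\dots,(a+1)2^i\}\subseteq[1,T]$, for integers $a,i\ge0$. A *window* is such an interval of length at most $\eta^{-2}$.

For the analysis, fix $J$ and a coalition member $x^*$. Shrink $S$ to a fixed subset containing $x^*$ whose size $s$ is a power of two, losing at most a factor of two. "With high probability" means outside an event of probability $\operatorname{poly}(n,m,T,\Lambda)e^{-\Lambda}$. For large $C$, all the exceptional events below have total probability at most $\gamma/n$. This permits a final union bound over $x^*$.

### 3.2 The bandit subroutine

Each agent $z$ has a set $\mathcal O$ of at most $m\Lambda^{O(1)}$ *options*. Option $o$ has a rate $\eta_o>0$, and $\sum_o\eta_o\le\eta$.

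Before round $t$, option $o$ declares a nonnegative vector $q_{o,t}$ on $X\cup Y$, of total mass $\omega_{o,t}\le1$. The option is *idle* if this vector is zero, and it *points at $v$* if the vector is the unit vector at $v$. At least one option points permanently at a resource.

The agent keeps weights, initially $w_{o,1}=1$. It draws a pair $(o_t,v_t)$ with probabilities

$$\Pr[(o_t,v_t)=(o,v)\mid\mathcal F_t]=\frac{\eta_ow_{o,t}q_{o,t}(v)}{\Gamma_t},\qquad \Gamma_t=\sum_o\eta_o\omega_{o,t}w_{o,t}.$$

These probabilities will be publicly computable for every agent. The laws of the $v_t$ define a Markov chain on $X\cup Y$ in which resources are absorbing. Every agent moves directly to $Y$ with positive probability, so absorption is certain. Let $\pi_t(v)$ be the absorption distribution starting from $v$; it is found by solving a linear system.

Agent $z$ plays a resource drawn from $\pi_t(v_t)$ and reports its cost $\ell_t(z)$. It then puts

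$$e_t=\frac{\Gamma_t\ell_t(z)}{w_{o_t,t}},\qquad g_t=\frac{\ell_t(z)}{1+e_t},\qquad \hat c_{o,t}(v)=\frac{\ln(1+e_t)}{\eta_o}\mathbf 1_{[(o,v)=(o_t,v_t)]},$$

and updates

$$w_{o,t+1}=1+w_{o,t}(1+\eta_o\omega_{o,t}g_t)\exp\Big(-\eta_o\sum_v\hat c_{o,t}(v)\Big).$$

For a resource $y$, define $\ell_t(y)=c_t(x^*,y)$. Write $\ell_I(v)=\sum_{t\in I}\ell_t(v)$, and let $\bar c_t(v)$ be the mean of $\bar c_t$ under $\pi_t(v)$. A member $z\in S$ plays from the distribution $\pi_t(z)$. Hence $\mathbf E[\ell_t(v)\mid\mathcal F_t]=\bar c_t(v)$ for all $v\in S\cup Y$ and $t\in J$.

**Lemma 3.1.** *We always have $0\le\hat c_{o,t}(v)\le\Lambda/\eta_o$. With high probability, for all $z\in S$, all options $o$ of $z$, and all intervals $I\subseteq J$,*

$$\sum_{t\in I}\Big(\omega_{o,t}(\ell_t(z)-3\eta)-\sum_v\hat c_{o,t}(v)\Big)\le\frac{2\Lambda}{\eta_o}, \tag{3}$$

$$\sum_{t\in I}\Big(\hat c_{o,t}(v)-q_{o,t}(v)(\ell_t(v)+\eta)\Big)\le\frac{2\Lambda}{\eta_o}\qquad(v\in S\cup Y). \tag{4}$$

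*Proof.* The factors $1+\eta_o\omega_{o,t}g_t$ add $\Gamma_tg_t$ to the total weight. Dividing the chosen option's weight by $1+e_t$ removes at least $w_{o_t,t}e_t/(1+e_t)=\Gamma_tg_t$. The total weight is therefore at most $|\mathcal O|(T+1)$, and each weight is at least $1$. This gives the bound on $\hat c$.

Telescope $\ln w_{o,t}$ over $I$, using $\ln(1+a)\ge a-a^2$ for $a\ge-1/2$. We obtain

$$\sum_{t\in I}\Big(\omega_{o,t}(g_t-\eta)-\sum_v\hat c_{o,t}(v)\Big)\le\Lambda/\eta_o. \tag{5}$$

We use the following consequence of Markov's inequality three times. If adapted variables satisfy $\mathbf E[e^{\zeta_t}\mid\mathcal F_t]\le1$, then $\sum_{t\in I}\zeta_t\le\Lambda$ except with probability $e^{-\Lambda}$.

First, $0\le\ell_t(z)-g_t\le\min\{1,\Gamma_t/w_{o_t,t}\}$, so this difference has conditional mean at most $\sum_o\eta_o\omega_{o,t}\le\eta$. Since $e^a\le1+2a$ on $[0,1]$, we may take $\zeta_t=\omega_{o,t}(\ell_t(z)-g_t-2\eta)$. Adding (5) gives (3).

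Second, direct calculation gives

$$\mathbf E[e^{\eta_o\hat c_{o,t}(v)}\mid\mathcal F_t]=1+\eta_oq_{o,t}(v)\bar c_t(v),$$

so we may take $\zeta_t=\eta_o(\hat c_{o,t}(v)-q_{o,t}(v)\bar c_t(v))$.

Third, Hoeffding's lemma permits $\zeta_t=\eta_oq_{o,t}(v)(\bar c_t(v)-\ell_t(v)-\eta)$ for $v\in S\cup Y$. The last two bounds add up to (4). A union bound finishes the proof. $\square$

In particular, if an option of $z\in S$ points at $v\in S\cup Y$ throughout $I\subseteq J$, then

$$\ell_I(z)-\ell_I(v)\le4\eta|I|+4\Lambda/\eta_o. \tag{6}$$

The right side is at most $\theta$ when $\eta_o=\eta_0$ and $I$ lies in a window. It does not matter how often the other options change their targets.

### 3.3 The auditing subroutine

An *auditor* of $z$ is a single option $o$ of rate $\eta_0$. It runs during an epoch $E$, divided into windows of equal length.

During a window, agents may be *admitted* between rounds. They stay admitted until the window ends. The auditor has an *alarm* in window $Q$ if

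$$\ell_I(z)-\ell_I(v)>\theta$$

for some agent $v$ and some interval $I\subseteq Q$ throughout which $v$ is admitted.

Let $\xi_t(v)=\ell_t(z)-\ell_t(v)-4\eta\in[-2,1]$. For an agent admitted since round $t_0$ of the current window, put

$$a_t(v)=\frac1{nT}\sum_{t'=t_0}^t\ \prod_{\tau=t'}^{t-1}(1+\eta\xi_\tau(v)).$$

Put $a_t(v)=0$ for other agents. The auditor declares $q_{o,t}(v)=a_t(v)/(1+\sum_ua_t(u))$.

It *convicts* $v$ when the balance

$$\sum_{\tau\in E,\ \tau\le t}\big(\hat c_{o,\tau}(v)-q_{o,\tau}(v)(\ell_\tau(v)+\eta)\big)$$

first exceeds $2\Lambda/\eta_0$. After an alarm or a conviction, the option is idle for the rest of the window, although admissions continue to be recorded. A convicted agent is not admitted in later windows of $E$.

**Lemma 3.2.** *Suppose that $z\in S$, $E\subseteq J$, and (3) and (4) hold. Then the auditor convicts no member of $S$. If it admits $U$ distinct agents during $E$, it has alarms in at most $2U$ windows.*

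*Proof.* The first assertion is (4). For the second, assume $U\ge1$.

A balance increases by at most $\Lambda/\eta_0$ in one round and is frozen upon conviction. So it never exceeds $3\Lambda/\eta_0$. Adding all the balances to (3) gives

$$\eta\sum_{t\in E}\sum_vq_{o,t}(v)\xi_t(v)\le5U\Lambda\eta/\eta_0. \tag{7}$$

Within a window $Q$, until the first alarm or conviction, put $\Phi_t=1+\sum_va_t(v)$ and

$$\Phi_t^+=1+\sum_va_t(v)(1+\eta\xi_t(v))=\Phi_t\Big(1+\eta\sum_vq_{o,t}(v)\xi_t(v)\Big).$$

Initially $\Phi_t\le1+1/T$. Moreover, $\Phi_t^+\ge1$ and $\Phi_{t+1}\le\Phi_t^++1/T$. Let $t^*$ be the round of the first alarm or conviction, or the last round of $Q$ if there is none. Then

$$\eta\sum_{t\in Q}\sum_vq_{o,t}(v)\xi_t(v)\ge\ln\Phi^+_{t^*}-|Q|/T. \tag{8}$$

At most $U$ windows contain a conviction. In any other window with an alarm, take the witnesses $v$ and $I$, where $I$ ends at $t^*$. Since $\eta^2|I|\le1$,

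$$\ln\Phi^+_{t^*}\ge-\ln(nT)+\sum_{t\in I}\big(\eta\xi_t(v)-\eta^2\xi_t(v)^2\big)\ge\eta\theta-\Lambda-8\ge6\Lambda\eta/\eta_0.$$

Sum (8) over all windows. The terms $|Q|/T$ total at most $1$, so (7) allows at most $U$ windows of this second kind. $\square$

The proof assumes nothing about reports from outside $S$. A liar may even know whether it was followed before choosing its report.

### 3.4 The algorithm AuditFilter

**Public state.** Initially, each agent posts a random string. The exclusive-or of these strings is uniform, because the messages are simultaneous and one sender is honest. It supplies the randomness for the scouts and pyramids below.

After round $t$, each agent $z$ posts $(o_t,v_t,\ell_t(z))$ and a fresh supply of coins. A malformed message is replaced by a default valid one. Every agent's state is a function of these messages, so everyone can compute it. For a dishonest agent, "its state" means the result of this public computation.

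**Scouts.** For every power of two $s\le n$, each agent has $\lceil\Lambda m/s\rceil$ options pointing permanently at independent uniform resources. Each has rate $\eta_0/\lceil\Lambda m/s\rceil$. The agent is a *scout* for these resources.

**Pyramids.** For every such $s$, put $D=\log_2s$ and $d=\lambda\lceil n/s\rceil$. Form layers $P_0,\dots,P_D$ with $|P_j|=2^jd$. Each node is *owned* by an independent uniform agent. Each possible edge from $P_{j-1}$ to $P_j$ is present independently with probability $2^{1-j}$.

Every agent also owns a *root*, which has edges to all of $P_0$. The reports of a node are those of its owner.

**Copies.** We run one copy of the following procedure for each $s$, each epoch length, and each window length not exceeding that epoch length. The copy is reset at the start of every epoch, when all edges of its pyramid become *live*. The bandit weights are never reset. Put

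$$b=40\Lambda d,\qquad\kappa=\Lambda^2\theta,\qquad\Theta_h=4\kappa(2\Lambda)^h\quad(0\le h\le r).$$

*Step 1: Distances.* On an interval $Q$, the *lead* of $v$ over $z$ is

$$\Delta_Q(z,v)=\max_{I\subseteq Q}\big(\ell_I(z)-\ell_I(v)\big),$$

where $I$ ranges over subintervals, including the empty one. Their *gap* is the larger of $\Delta_Q(z,v)$ and $\Delta_Q(v,z)$.

At the start of a window, let $\operatorname{dist}(z,v)$ be the least integer $i\ge0$ such that their gap exceeded $i\Lambda\theta$ in at most $ib$ earlier windows of the epoch. Leads, gaps and distances all satisfy the triangle inequality. Distances never decrease during an epoch.

Let $\nu_z$ be the distribution on agents with $\nu_z(v)\propto e^{-\operatorname{dist}(z,v)}$. Let $\operatorname{med}_z(I)$ be the smallest median of $\ell_I(v)$ under $\nu_z$.

*Step 2: Audits.* There are *stages* $h=0,\dots,r$. At each stage, every live edge belongs to one of $\Lambda$ *tiers*, initially the first. For each node $z$, each stage and each tier, the owner of $z$ runs an auditor. This auditor handles the live edges $z\to v$ in that tier. Admitting an edge means admitting the owner of $v$.

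At stage $0$, edges are admitted at the start of the window. At stage $h\ge1$, the edge $z\to v$ is admitted from the round after some interval $I$ in the window first satisfies

$$\operatorname{med}_z(I)-\ell_I(v)>\Theta_{h-1}+\kappa. \tag{9}$$

At the end of the window, each auditor that had an alarm divides one unit of *charge* equally among the edges it admitted. An edge that has collected charge at least $4$ in its current tier moves to the next tier of that stage.

An edge is then deleted from all stages if it has left the last tier of some stage, or if an auditor of its tail has convicted the owner of its head. Thus every edge receives **at most $5\Lambda$ charge per stage** during an epoch.

*Step 3: Trust.* At the start of each window, agent $x$ computes sets $Z_j^\circ\subseteq Z_j\subseteq P_j$ as follows.

- $Z_0$ consists of the heads of the live edges leaving its root.
- $Z_j^\circ$ consists of the nodes of $Z_j$ whose owners are at distance at most $1$ from $x$.
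- For $j\ge1$, $Z_j$ consists of the nodes with at least $\lambda/2$ live edges from $Z_{j-1}^\circ$.

These sets only shrink during an epoch. Agent $x$ *trusts* the owners of the nodes in $Z_D$.

*Step 4: Links.* A trusted agent becomes a *candidate* for $x$ as soon as its lead over $x$, on the elapsed part of the window, exceeds $\Theta_r$.

For each of its first $\lambda s$ candidates, with ties broken in a fixed order, $x$ tosses a fresh coin with heads probability $\min\{1,\lambda/s\}$. On heads, it points an unused *link* at the candidate for the rest of the window, provided one remains. It has $3\lambda^2$ links. Each is an option of rate $\eta_0$ and is idle at the start of the window.

This completes the algorithm. There are at most $\Lambda^3$ copies. By Proposition 4.1(a), with high probability no agent owns more than $9\lambda$ nodes of any pyramid. The definition of $G$ then ensures that the rates sum to at most $\eta$. If this ownership bound fails, the agents play arbitrarily.

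### 3.5 Analysis of the filter

From now on, assume the conclusions of Lemma 3.1 and of Propositions 4.1 and 4.2. Fix a copy with parameter $s=|S|$ and an epoch $E\subseteq J$. All counts of windows refer to this copy and epoch. Note that $D+1\le\Lambda$.

**Lemma 3.3.**

*(i) At each stage, a node owned by $S$ has alarms in at most $20d$ windows. No edge between nodes owned by $S$ is deleted.*

*(ii) Any two members of $S$ have gap at most $\Lambda\theta$ in all but $b$ windows.*

*(iii) The members of $S$ always trust one another.*

*Proof.* Fix a node owned by $S$ and a stage. Let $U_i$ be the number of its outgoing edges that ever reach tier $i$. By Lemma 3.2, that tier has at most $2U_i$ alarms. Promotion takes charge $4$, so $U_{i+1}\le U_i/2$. Since $U_1\le5d<2^\Lambda$, no edge leaves the last tier, and there are at most $20d$ alarms in total. No member of $S$ is convicted by this node. This proves (i).

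Let $x,u\in S$. By Proposition 4.1(a,b), there is a path of $D+1$ edges from the root of $x$ to a node of $P_D$ owned by $u$, all of whose nodes are owned by $S$. If no tail of an edge on this path has a stage-$0$ alarm in $Q$, then $\Delta_Q(x,u)\le(D+1)\theta$. This excludes at most $20\Lambda d$ windows. Exchanging $x$ and $u$ proves (ii).

By (ii), members of $S$ remain within distance $1$ of one another. Induction on $j$, using (i) and Proposition 4.1(b), shows that the set $Z_j^\circ$ of any member contains every node of $P_j$ owned by $S$. This proves (iii). $\square$

Now fix $x\in S$ and its sets $Z_j,Z_j^\circ$. The next lemma shows that all agents near $x$, including dishonest ones, usually audit against nearly the same baseline. Call $Q$ *regular* if the agents whose gap from $x$ on $Q$ exceeds $\kappa$ have $\nu_x$-mass at most $1/20$.

**Lemma 3.4.** *All but $O(\Lambda^3d)$ windows are regular. If $Q$ is regular and $\operatorname{dist}(x,z)\le1$, then*

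$$|\operatorname{med}_z(I)-\ell_I(x)|\le\kappa\qquad\text{for every interval }I\subseteq Q.$$

*Proof.* The triangle inequality gives $\nu_z\le e^2\nu_x$ pointwise. Since $e^2/20<1/2$, the assertion about medians follows.

The normalizing sum $\sum_ve^{-\operatorname{dist}(x,v)}$ is nonincreasing and lies in $[1,n]$. Divide the epoch into at most $\Lambda$ phases, in each of which it falls by at most a factor of two. Throughout a phase, $\nu_x(v)$ is at most twice its value at the start of the phase.

Agents at distance greater than $\Lambda$ have total mass at most $ne^{-\Lambda}\le1/40$. In an irregular window, the agents at distance at most $\Lambda$ and with gap greater than $\kappa$ therefore have mass at least $1/40$. By the definition of distance, each agent is of this kind in at most $\Lambda b+1$ windows. Each phase thus contains at most $80(\Lambda b+1)$ irregular windows. $\square$

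The following lemma is the main step. Its bound does not depend on the number of windows, except through logarithms.

**Lemma 3.5.** *Agent $x$ has at most $\lambda s$ candidates in all but $N=\Lambda^{O(1)}(n/s)^{1+1/r}$ windows.*

*Proof.* Put $M=\lceil n/s\rceil^{1/r}$ and $\mu_h=dM^{-h}$, so that $\mu_0=d$ and $\mu_r=\lambda$. For a window $Q$, define

$$A_j^h=\{v\in Z_j:\Delta_Q(x,v)>\Theta_h\}.$$

Call $Q$ *$h$-crowded* if $|A_j^h|>2^j\mu_h$ for some $j$. No window is $0$-crowded. A window that is not $r$-crowded has at most $2^D\lambda=\lambda s$ candidates.

Fix $1\le h\le r$. By Lemma 3.4, it suffices to show that only $O(\Lambda^3dM)$ regular windows are $h$-crowded but not $(h-1)$-crowded. We consider only such windows. All alarms and charges below belong to stage $h$.

*Large leads produce charge.* Consider a live edge $z\to v$ with $\operatorname{dist}(x,z)\le1$. By (9) and Lemma 3.4,

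$$\text{if the edge is admitted, then }\Delta_Q(x,v)>\Theta_{h-1}. \tag{10}$$

Suppose the edge receives no charge in $Q$. Split any interval $I\subseteq Q$ into the part before the edge is admitted and the remaining part. Either may be empty.

The first part, less its last round, does not satisfy (9). So the first part contributes at most $\Theta_{h-1}+2\kappa+1$ to $\ell_I(x)-\ell_I(v)$. If the second part is nonempty, the edge's auditor had no alarm. So that part contributes at most $\Delta_Q(x,z)+\theta$. Therefore

$$\Delta_Q(x,v)\le\Delta_Q(x,z)+2\Theta_{h-1}. \tag{11}$$

Consider a live path from the root of $x$, through $Z_0^\circ,\dots,Z_{j-1}^\circ$, to a node of $A_j^h$. Since $2(D+1)\Theta_{h-1}\le\Theta_h$, inequality (11) shows that some edge of this path is charged.

Discard the at most $20d$ windows in which the root has an alarm. In the remaining windows, the charged edge does not leave the root.

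*Few nodes dilute their charge.* Call $z\in Z_{j-1}^\circ$ *swamped* if one of its auditors has an alarm and admits more than $14\mu_{h-1}$ edges. It is of the *first kind* if, for some such auditor, at least half of the admitted edges lead outside $Z_j$. Otherwise it is of the *second kind*.

From the first window in which a node $v\in P_j$ lies outside $Z_j$, its live edges from $Z_{j-1}^\circ$ belong to a fixed set of fewer than $\lambda/2$ edges. The total charge placed on edges while they lead from $Z_{j-1}^\circ$ to $P_j\setminus Z_j$ is therefore at most

$$2^jd\cdot(\lambda/2)\cdot5\Lambda.$$

Each node of the first kind accounts for at least $1/2$ of this charge in its window. Hence at most $10\lambda d$ windows have more than $2^{j-1}\Lambda$ such nodes in $P_{j-1}$. Discard these windows for every $j$. This removes $O(\Lambda^3d)$ windows.

Let $B$ be the set of nodes of the second kind in $P_{j-1}$. By (10), each has more than $7\mu_{h-1}$ edges into $A_j^{h-1}$. That set has size at most $2^j\mu_{h-1}$, because $Q$ is not $(h-1)$-crowded. Proposition 4.1(c) gives

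$$7\mu_{h-1}|B|\le4\mu_{h-1}|B|+\Lambda|B|+2^j\Lambda\mu_{h-1}.$$

Since $\Lambda\le\mu_{h-1}$, we get $|B|\le2^{j-1}\Lambda$. In every remaining window, the set $B_j$ of all swamped nodes in $P_j$ thus has size at most $2\cdot2^j\Lambda$.

*Few nodes can hide behind swamped nodes.* Put $C_0=\emptyset$. Let $C_j$ consist of the nodes of $P_j$ with at least $9\Lambda$ edges from $B_{j-1}\cup C_{j-1}$ in the original pyramid.

We claim that $|C_j|\le2^j\Lambda$. By induction, $|B_{j-1}\cup C_{j-1}|\le3\cdot2^{j-1}\Lambda$. Proposition 4.1(c) then gives

$$9\Lambda|C_j|\le6\Lambda|C_j|+\Lambda|C_j|+3\cdot2^{j-1}\Lambda^2,$$

which proves the claim.

*Other nodes seldom have a large lead.* Fix the entire execution and a node $v\in P_j$. Consider the last window of the epoch in which $v\in Z_j$, if there is one.

Using the live edges and sets of that window, choose a random path backwards from $v$. At each step, pick a uniform live predecessor in the set $Z^\circ$ of the preceding layer. From $P_0$, finish at the root of $x$. By monotonicity, this path is live and passes through the sets $Z^\circ$ in all earlier windows too.

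Take a remaining window in which $v\in A_j^h\setminus C_j$. From a node of $P_i\setminus C_i$, the next step enters $B_{i-1}\cup C_{i-1}$ with probability at most

$$\frac{9\Lambda}{\lambda/2}=\frac1{2\Lambda}.$$

So, with probability at least $1/2$, no predecessor on the path is swamped. In that event, the path receives charge at least $1/(14\mu_{h-1})$ on its edges below the root.

Those edges receive total charge at most $5\Lambda D$ during the epoch. Taking expectations over the path, we find that $v\in A_j^h\setminus C_j$ in at most $140\Lambda^2\mu_{h-1}$ of the remaining windows.

Finally, $|A_j^h|>2^j\mu_h$ implies $|A_j^h\setminus C_j|\ge2^{j-1}\mu_h$. For a given $j$, this can happen in at most

$$\frac{2^jd\cdot140\Lambda^2\mu_{h-1}}{2^{j-1}\mu_h}=280\Lambda^2dM$$

remaining windows. Summing over $j$ completes the proof. $\square$

### 3.6 Analysis of Algorithm AuditFilter

We first show that each member almost always keeps up with all the other members simultaneously.

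**Lemma 3.6.** *For every $x\in S$, all but $4N+16b$ windows $Q$ satisfy*

$$\max_{u\in S}\Delta_Q(x,u)\le3\Lambda\Theta_r.$$

*Proof.* Call a window *calm* if at most $s/4$ members of $S$ have more than $\lambda s$ candidates in it. By Lemma 3.5, applied to every member, at most $4N$ windows are not calm.

Fix a calm window $Q$ and $u\in S$. We claim that $Q$ splits into at most $D+1$ intervals $Q'$, each satisfying

$$\big|\{z\in S:\Delta_{Q'}(z,u)\le2\Theta_r\}\big|\ge s/16. \tag{12}$$

We construct rounds $t_i$ and sets $U_i\subseteq S$ with $|U_i|\ge2^i$. Every $v\in U_i$ will satisfy $\Delta_{[t_i,\max Q]}(v,u)\le i\theta$. Begin with $t_0=\min Q$ and $U_0=\{u\}$.

If $|U_i|>s/16$, the rest of the window satisfies (12), and we stop. Otherwise, let $t_{i+1}$ be the first round of $Q$ after $t_i$ for which more than $s/2$ members $z$ satisfy

$$\Delta_{[t_i,t_{i+1})}(z,u)>\Theta_r+\Lambda\theta. \tag{13}$$

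One round changes a lead by at most $1$. By minimality of $t_{i+1}$, the interval $[t_i,t_{i+1})$ satisfies (12). If there is no such round, the same reasoning applies to the rest of $Q$, and we stop.

For each member $z$ satisfying (13), every $v\in U_i$ has led $z$ by more than $\Theta_r$. By Lemma 3.3(iii), each such $v$ is a candidate for $z$. Since $Q$ is calm, at least $s/4$ members have tossed a coin for every agent of $U_i$ before round $t_{i+1}$.

By Proposition 4.2, at least $2|U_i|$ members hold a link into $U_i$ from that round onwards. Let $U_{i+1}$ be the set of these members. Inequality (6) gives the required bound $(i+1)\theta$. The construction stops by step $i=D$, which proves the claim.

Suppose now that $\Delta_Q(x,u)>3\Lambda\Theta_r$. Then $\Delta_{Q'}(x,u)>3\Theta_r$ for one of the intervals $Q'$. By (12), at least $s/16$ members $z$ have $\Delta_Q(x,z)>\Theta_r\ge\Lambda\theta$.

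Lemma 3.3(ii) allows at most $sb$ such pairs $(Q,z)$. So this happens in at most $16b$ calm windows. $\square$

*Proof of Theorem 2.1.* A given resource has no scout in $S$, among the options assigned for parameter $s$, with probability at most $e^{-\Lambda}$. We may therefore assume that every resource has one.

Fix any comparator with at most $\rho$ constant pieces. For a piece $I$ with resource $y$, choose a scout $u\in S$ for $y$. By (6),

$$\ell_I(u)-\ell_I(y)\le4\eta|I|+\Lambda\theta(1+m/s). \tag{14}$$

It remains to compare $x^*$ with this sequence of scouts. Partition $J$ into at most $\Lambda$ epochs, and consider one of them, $E$.

Call a window in $E$ *bad* if one of the chosen scouts leads $x^*$ on it by more than $3\Lambda\Theta_r$. By Lemmas 3.3(ii) and 3.6, the number of bad windows of each length is at most

$$N'=\min\{\rho b,\ 4N+16b\}.$$

Start with the partition of $E$ into windows of the largest available length. It has at most $1+2\eta^2|E|$ parts. Repeatedly halve any window that is bad or meets two pieces of the comparator. A window of length one is never halved, and at most $N'+\rho$ windows of each length are halved. The final partition therefore has at most

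$$1+2\eta^2|E|+\Lambda(N'+\rho)$$

parts. On each part, $x^*$ pays at most $3\Lambda\Theta_r$ more than the relevant scout.

Sum over the epochs and add (14) for every piece. Since $\ell_t(y)=c_t(x^*,y)$, this gives

$$R_{x^*}(J,\rho)\le3\Lambda\Theta_r\big(\Lambda+2\eta^2|J|+\Lambda^2(N'+\rho)\big)+4\eta|J|+\rho\Lambda\theta(1+m/s).$$

Now substitute $\Theta_r=(2\Lambda)^{r+O(1)}/\eta$, $b=\Lambda^{O(1)}n/s$ and the value of $N$. The result is (2).

None of the exceptional events depends on the comparator, so the bound holds for all comparators and all $\rho$ simultaneously. A union bound over $x^*$ proves the first assertion. The second follows by substituting $\eta$, and using the trivial bound $T$ when $F>T/16$. $\square$

## 4 Two random graph lemmas

We use two Chernoff bounds. A binomial variable $V$ with mean $\mu$ satisfies

$$\Pr[V\ge2\mu+a]\le e^{-a},\qquad\Pr[V\le\mu/2]\le e^{-\mu/8}. \tag{15}$$

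**Proposition 4.1.** *With high probability, every pyramid satisfies (a) and (c), and the pyramid with parameter $s=|S|$ satisfies (b).*

*(a) Every agent owns at least one node of $P_D$ and at most $9\lambda$ nodes in all. Every node has at most $5d$ outgoing edges.*

*(b) For $j\ge1$, every node of $P_j$ has at least $\lambda/2$ predecessors owned by $S$.*

*(c) For all $B\subseteq P_{j-1}$ and $A\subseteq P_j$, the number of edges from $B$ to $A$ is at most*

$$2^{2-j}|A||B|+\Lambda(|A|+|B|).$$

*Proof.* The layers contain at most $4\lambda n$ nodes, and $|P_D|\ge\lambda n$. An agent therefore owns no node of $P_D$ with probability at most $e^{-\lambda}$. By (15), it owns more than $8\lambda+\Lambda$ nodes besides its root with probability at most $e^{-\Lambda}$. Out-degrees have mean at most $2d$, so (15) also bounds them. This proves (a).

The set $S$ is fixed before the pyramid is drawn. The count in (b) is thus binomial, with mean

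$$2^{j-1}d\cdot2^{1-j}\cdot s/n\ge\lambda.$$

Apply (15) and take a union bound over the nodes.

For fixed nonempty $A$ and $B$, assertion (c) fails with probability at most $e^{-\Lambda(|A|+|B|)}$. For each pair of consecutive layers, the sum over all choices is at most

$$\sum_{a,a'\ge1}(4\lambda ne^{-\Lambda})^{a+a'}=O(\lambda^2n^2e^{-2\Lambda}).\qquad\square$$

The graph of links needs a separate argument, because the adversary influences which coins are tossed.

**Proposition 4.2.** *With high probability, the following hold in every window contained in $J$, for every copy with parameter $s=|S|$.*

*(a) No member of $S$ runs out of links.*

*(b) Let $U\subseteq S$ with $1\le|U|\le s/16$. Whenever at least $s/4$ members have tossed a coin for every agent of $U$, at least $2|U|$ members have obtained heads for some agent of $U$.*

*Proof.* The reports and the earlier history determine which tosses are requested. Messages are simultaneous, so these requests are independent of the members' fresh coins. Reveal the tosses chronologically, breaking ties in a fixed order. Any subsequence selected without looking ahead can be extended to an infinite sequence of independent coins of the same bias.

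A member makes at most $\lambda s$ tosses, each of bias at most $\lambda/s$. By (15), it obtains more than $3\lambda^2$ heads with probability at most $e^{-\Lambda}$. This proves (a).

Assertion (b) is immediate if the bias is $1$, so suppose it is $\lambda/s$. Fix $U$ of size $a$. List the tosses made by members of $S$ for agents of $U$, omitting a member's tosses after its first head in this list.

If (b) fails at some moment, the list then contains fewer than $2a$ heads. It also contains at least $(s/4-2a)a\ge sa/8$ tails. So its first $\lceil sa/8\rceil$ entries contain fewer than $2a$ heads.

That many independent coins have at least $\lambda a/8$ heads in expectation. By (15), the failure probability is at most $e^{-\lambda a/64}\le e^{-\Lambda a}$. Sum over the at most $n^a$ sets of each size, and then over windows and copies. $\square$

## 5 A lower bound

We use the following form of the bandit lower bound [1, Theorem 5.1 and its proof]. For $a\ge2$ arms and $L\ge1$ pulls, there is a gap $\epsilon>0$ with this property. Give one uniformly random arm independent Bernoulli costs of mean $1/2-\epsilon$, and give the others independent Bernoulli costs of mean $1/2$. Then every algorithm's expected cost exceeds $L(1/2-\epsilon)$ by

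$$\Omega(\min\{L,\sqrt{aL}\}). \tag{16}$$

*Proof of Theorem 2.2.* We give one construction for each of the three terms. In the first two, fix a set $S$ of size $s$ and let all other agents be silent. Use $\rho$ blocks of length $L=\lfloor T/\rho\rfloor$, with zero costs in any leftover rounds.

*Tracking.* Let the costs be independent fair bits, common to all members. Every member pays $L/2$ per block in expectation. The better of two resources costs $L/2-\Omega(\sqrt L)$ in expectation. The regret is therefore $\Omega(\sqrt{T\rho})$.

*Exploration.* In each block, use a fresh instance of (16) with $m$ arms and $sL$ pulls. The members share the special resource and receive independent costs. A single bandit learner can simulate all of them. Their total expected regret in the block is thus $\Omega(\min\{sL,\sqrt{msL}\})$.

Sum over the blocks, and fix a member and the special resources by averaging. This gives $\Omega(\min\{T,\sqrt{T\rho m/s}\})$.

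*Trust.* Let $a=\min\{m,\lfloor n/s\rfloor\}$. If $a=1$, the first construction already covers this term. Otherwise, fix $x$ and form $a$ disjoint groups of $s-1$ other agents. Any remaining agents are silent.

Use the instance (16) with $a$ arms and $T$ pulls, making resource $i$ special for group $i$. All resources beyond the first $a$ cost $1$. The special resource of $x$ is a uniform $i^*\in\{1,\dots,a\}$, and all costs are drawn independently. Then $x$ and group $i^*$ form a coalition of size $s$.

The other agents' costs do not depend on $i^*$, so $x$ could simulate those agents on its own. Resources of cost $1$ cannot help it. By (16), its regret is $\Omega(\min\{T,\sqrt{aT}\})$ for some fixed value of $i^*$.

The largest of the three bounds has the order claimed. $\square$

## 6 Open Problems

We have shown that the cost of finding trustworthy peers adds to the cost of tracking the best resource, up to an arbitrarily small power of $n/s$. Several questions remain.

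(1) Can $(n/s)^{1+1/r}$ be replaced by $n/s$ with only polylogarithmic overhead? Each of our stages multiplies the threshold by $2\Lambda$. Optimizing $r$ leaves a factor $\Lambda^{O(1)}\exp\big(O(\sqrt{\log(n/s)\log\Lambda})\big)$.

(2) The best rate $\eta$ depends on $\rho$. A single learner facing an oblivious adversary can adapt to an unknown number of switches [20]. Can a coalition do so when the costs are oblivious but the liars are adaptive?

(3) AuditFilter makes heavy use of the public channel, whereas TrustFilter also has an implementation over private channels. Does the additive bound survive when dishonest agents can send different reports to different listeners?

## References

[1] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

[2] B. Awerbuch and T. P. Hayes. Online collaborative filtering with nearly optimal dynamic regret. In *SPAA*, 2007.

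[3] B. Awerbuch and R. Kleinberg. Competitive collaborative learning. *Journal of Computer and System Sciences*, 74(8), 2008. Extended abstract in *COLT*, 2005.

[4] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Adaptive collaboration in peer-to-peer systems. In *ICDCS*, 2005.

[5] B. Awerbuch, B. Patt-Shamir, D. Peleg, and M. Tuttle. Improved recommendation systems. In *SODA*, 2005.

[6] Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. In *NeurIPS*, 2019.

[7] P. Christiano. Collaborative prediction with expert advice. arXiv:1603.06265, 2016.

[8] P. Christiano. Provably manipulation-resistant reputation systems. In *COLT*, 2016.

[9] A. Daniely, A. Gonen, and S. Shalev-Shwartz. Strongly adaptive online learning. In *ICML*, 2015.

[10] Y. Freund, R. E. Schapire, Y. Singer, and M. K. Warmuth. Using and combining predictors that specialize. In *STOC*, 1997.

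[11] P. Gaillard, G. Stoltz, and T. van Erven. A second-order bound with excess losses. In *COLT*, 2014.

[12] M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 32(2):151–178, 1998.

[13] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[14] A. Mitra, A. Adibi, G. J. Pappas, and H. Hassani. Collaborative linear bandits with adversarial agents: Near-optimal regret bounds. In *NeurIPS*, 2022.

[15] G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *NIPS*, 2015.

[16] H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404, 2026.

[17] P. Resnick and R. Sami. The influence limiter: Provably manipulation-resistant recommender systems. In *RecSys*, 2007.

[18] S. W. Roberts. A comparison of some control chart procedures. *Technometrics*, 8(3):411–430, 1966.

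[19] D. Vial, S. Shakkottai, and R. Srikant. Robust multi-agent multi-armed bandits. arXiv:2007.03812, 2020.

[20] M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
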